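# Predictable Regret in Infinite-Variance Bandits: A Phase Transition at Moment 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

A tail bound keeps regret below a worst-case ceiling, but it allows repeated runs on one instance to end far apart. We ask how tightly pseudo-regret can concentrate when its worst-case mean is at most $B$ and rewards have a known bound $v\ge1$ on their centered $(1+\varepsilon)$-th moment, with $0<\varepsilon<1$. For $K$ arms and horizon $T$, the least worst-case standard deviation has order $\sqrt{B(vT/B)^{1/\varepsilon}}$ when $\varepsilon\ge1/3$. When $\varepsilon<1/3$, it is larger by the factor $(\log K)^{(1-\varepsilon)/(1+\varepsilon)}$. Intervals that contain the regret with probability $1-\delta\ge0.99$ need a further factor $\sqrt{\log(1/\delta)}$. All constants depend only on $\varepsilon$. The bounds match for budgets that are below a small fraction of $T$ and exceed the minimax regret by a factor polynomial in $K$ and $\log(1/\delta)$. At $\varepsilon=1/3$, this factor is exponential in a power of $K$. The lower bounds need no such margin in $K$.

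## 1 Introduction

An organization that runs a learning policy must plan for the cost of its mistakes. A ceiling on that cost is useful. So is the assurance that a second run in the same environment would cost about the same.

Anonymous (2027) studies the ceiling under heavy-tailed rewards. For a fixed number of arms, their policy spends an expected-regret budget of order $\rho R_T^\star$, where $R_T^\star$ is the minimax scale. With probability $1-\delta$, its pseudo-regret is at most a constant times

$$\rho R_T^\star+\rho^{-\varepsilon}R_T^\star\log^\varepsilon(K/\delta).\tag{1}$$

The second term shrinks as the budget grows. Their experiments report a similar decline in the distance from the median regret to its 99% quantile. The bound does not explain this decline, because its first term is a worst-case baseline and regret may fluctuate anywhere beneath it. We study how far (1) can be strengthened in this direction:

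*How predictable can an expected-regret budget make the regret on every instance when rewards may have infinite variance?*

We determine the answer for $0<\varepsilon<1$, jointly in the budget, horizon, moment bound, confidence level and number of arms. The budget must be below a small fraction of $T$. For attainment, it must also exceed $R_T^\star$ by a factor depending on $K$, $\delta$ and $\varepsilon$. There are three contributions.

**A limit on concentration around the median.** For fixed $K$ and $\delta$, the worst-case distance from the median to an upper quantile is at least of order $R_T^\star\rho^{-(1-\varepsilon)/(2\varepsilon)}$ (Section 4). Hence, when $1/2<\varepsilon<1$, no policy with this budget satisfies (1) with the median as its baseline.

**A frontier with a phase transition.** Below moment $4/3$, we prove that two-sided fluctuations are larger by a power of $\log K$. From moment $4/3$ upward, the number of arms has no effect on their order at large budgets (Section 5).

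**A matching policy.** Coarse–Fine Allocation combines strongly clipped estimates, which vary little, with weakly clipped estimates, which have little bias. It attains the lower bounds in the budget range above (Section 6).

## 2 Related Work

**Regret tails under a budget.** Simchi-Levi et al. (2023) and Lee & Oh (2026) obtain trade-offs between expected regret and regret tails for light-tailed rewards. Anonymous (2027) treats finite moments. Fan & Glynn (2025), Panda & Agrawal (2026) and Gupta et al. (2026) study tail exponents on fixed instances. These results concern unusually large regret. Used as a bound on the spread, (1) gives only the order of the budget itself.

**Concentration and allocation stability.** Audibert et al. (2009) study concentration of regret, and Fan & Glynn (2022) prove central limit theorems for particular policies on fixed instances. The closest work concerns pull counts under sub-Gaussian rewards. Chen & Lu (2026) show that, for policies with sublinear regret, worst-case regret times the worst-case standard deviation of a pull count is $\Omega(T^{3/2})$. Wang et al. (2026) match this within a factor $\log K$. Theorem 1 borrows Chen and Lu's idea of moving a gap through statistically indistinguishable steps. Theorem 3 needs a different argument, because with many arms, changes in pull counts can cancel in the regret.

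**Tools.** Truncation and rare-spike examples for heavy-tailed bandits go back to Bubeck et al. (2013). Our screening stage is successive elimination (Even-Dar et al., 2006), and our soft maximum is a rescaled entmax map (Peters et al., 2019). Lemma 2 is a finite-step form of the logarithmic Lipschitz lower bound for soft maxima of Epasto et al. (2020). Recovering slopes from dyadic second differences is classical (Zygmund, 1945). The cancellation in our second allocation rule is the envelope theorem, used much as orthogonality is used by Chernozhukov et al. (2018).

## 3 Problem Formulation and Fluctuation Objectives

We use the model of Anonymous (2027). A policy, possibly randomized, makes $T\ge K\ge2$ pulls. Each pull of arm $i$ returns a fresh sample from a law $\nu_i$ with mean $\mu_i$.

**Assumption 1** (Finite moment below two). *The parameters $\varepsilon\in(0,1)$ and $v\ge1$ are known. Every arm has $\mu_i\in[0,1]$ and $\mathbb E_{\nu_i}|Y-\mu_i|^{1+\varepsilon}\le v$.*

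Suprema over $\nu$ range over this class. With $N_i(T)$ pulls of arm $i$ and $\mu^\star=\max_i\mu_i$, the pseudo-regret is $\mathsf{Reg}_T=\sum_iN_i(T)(\mu^\star-\mu_i)$. Let $\Pi(B)$ be the set of policies with $\sup_\nu\mathbb E_\nu\mathsf{Reg}_T\le B$. Policies may know $T$, $B$ and $\delta$.

Throughout, $0<\delta\le0.01$ and $\ell=\log(1/\delta)$. Writing $Q_s$ for the lower $s$-quantile, define

$$\mathsf{Exc}_\delta(X)=Q_{1-\delta}(X)-Q_{1/2}(X),$$
$$\mathsf{Rad}_\delta(X)=\inf\{W\ge0:\ \mathbb P(|X-z|>W)\le\delta\text{ for some }z\}.$$

The first is the excess quantile plotted by Anonymous (2027, Appendix G). The second is the radius of a shortest prediction interval. The definitions and Markov's inequality give, for every real $z$,

$$\mathsf{Exc}_\delta\le2\,\mathsf{Rad}_\delta\le2e\|X-z\|_\ell,\qquad \tfrac1{10}\mathsf{Rad}_{0.01}\le\mathrm{sd}(X)\le\|X-z\|_\ell,\tag{2}$$

where $\|\cdot\|_\ell$ is the $L^\ell$ norm.

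Put

$$\alpha=\frac{\varepsilon}{1+\varepsilon},\qquad \kappa=\frac{1-\varepsilon}{2\varepsilon},\qquad R_T^\star=K^\alpha(vT)^{1/(1+\varepsilon)},\qquad \rho=\frac B{R_T^\star}.$$

The fluctuation scale and the arm factor are

$$V_B=\sqrt{B\Big(\frac{vT}B\Big)^{1/\varepsilon}}=\frac{R_T^\star}{\sqrt K}\,\rho^{-\kappa},\qquad 
\Lambda_K=\begin{cases}(\log K)^{\frac{1-\varepsilon}{1+\varepsilon}},&\varepsilon<1/3,\\ 1,&\varepsilon\ge1/3.\end{cases}$$

Constants $c,C>0$, including those implicit in $\asymp$, depend only on $\varepsilon$ and may change between occurrences.

## 4 Unavoidable Fluctuations Around the Median

The first obstruction is present already with two arms.

**Theorem 1** (Lower bound on the excess quantile). *Under Assumption 1, suppose $\ell^\alpha R_T^\star\le B\le cT$. Every policy in $\Pi(B)$ satisfies*

$$\sup_\nu\mathsf{Exc}_\delta(\mathsf{Reg}_T)\ge cV_B\sqrt\ell.$$

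The proof is in Appendix A. As one arm improves, the policy must shift its pulls to that arm. If regret is concentrated, only a small shift can occur between two instances that are hard to distinguish. We raise the arm's mean using spikes of successively smaller heights, which keeps the number of such steps small.

## 5 The Budget–Fluctuation Frontier

We first state what the policy of Section 6 achieves. For a sufficiently large $C$, let $\rho_0=K^C$ if $\varepsilon\ne1/3$, and $\rho_0=\exp(K^C)$ if $\varepsilon=1/3$.

**Theorem 2** (Achievable concentration). *Under Assumption 1, suppose $\rho_0\ell^\alpha R_T^\star\le B\le T$. Algorithm 1 belongs to $\Pi(B)$. For every instance $\nu$, there is a deterministic number $z_\nu$ such that*

$$\|\mathsf{Reg}_T-z_\nu\|_\ell\le C\Lambda_KV_B\sqrt\ell.$$

The proof is in Appendix B. For $\varepsilon\ge1/3$, the bound matches Theorem 1. For heavier tails, the next theorem shows that the extra factor is necessary.

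**Theorem 3** (Converse below moment $4/3$). *Under Assumption 1, suppose $\varepsilon<1/3$ and $\ell^\alpha R_T^\star\le B\le cT$. Every policy in $\Pi(B)$ satisfies*

$$\sup_\nu\mathsf{Rad}_\delta(\mathsf{Reg}_T)\ge c\,(\log K)^{\frac{1-\varepsilon}{1+\varepsilon}}\,V_B\sqrt\ell.$$

**Proof intuition.** The budget forces the share of pulls given to some set of arms to change by a constant when the means move by only $O(B/(T\log K))$. A policy could try to offset the effect on its regret. To prevent this, we perturb the means of that set using very rare rewards.

The typical pseudo-reward is nearly linear in a perturbation too rare to detect. We transfer this linearity to larger perturbations, one doubling at a time. Each doubling multiplies second differences by four, and the errors can be made summable when $\varepsilon<1/3$. The slope of the resulting nearly linear function is the share of the set, so that share cannot change abruptly. Appendix C gives the proof.

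**Comparing the bounds.** Theorems 1–3 and (2) give the frontier.

**Corollary 1** (Optimal fluctuations). *Under Assumption 1, if $\rho_0\ell^\alpha R_T^\star\le B\le cT$, then*

$$\inf_{\Pi(B)}\sup_\nu\mathsf{Rad}_\delta(\mathsf{Reg}_T)\asymp\Lambda_KV_B\sqrt\ell.$$

*If this budget condition holds with $\delta=0.01$, then*

$$\inf_{\Pi(B)}\sup_\nu\mathrm{sd}(\mathsf{Reg}_T)\asymp\Lambda_KV_B.$$

The exponent of $\log K$ tends to $1/2$ as $\varepsilon\uparrow1/3$, and then jumps to zero.

## 6 Coarse–Fine Allocation

**Clipped estimation.** For $0<a\le1$, let $h(a)=(2v/a)^{1/\varepsilon}$. Let $Y^{[a]}$ be the projection of a reward $Y$ onto $[-h(a),1+h(a)]$.

**Proposition 1** (Bias and noise). *For an arm with mean $\mu$, we have $|Y^{[a]}-\mu|\le2h(a)$, $\operatorname{Var}Y^{[a]}\le ah(a)$, and*

$$|\mathbb EY^{[a]}-\mu|\le\mathbb E\big[|Y-\mu|\mathbf 1\{|Y-\mu|>h(a)\}\big]\le a/2.$$

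Thus bias of order $a$ comes with noise proportional to $a^{-\kappa}$. Their product tends to zero with $a$ exactly when $\varepsilon>1/3$.

**Two allocation rules.** Each rule takes a coarse vector $x$ and a fine vector $y$ from the convex set $\mathcal D=\{(x,y)\in\mathbb R^K\times\mathbb R^K:\|x-y\|_\infty\le2\}$. Set

$$r=3+\lceil\log K\rceil,\qquad P=K^7,\qquad M=P^2.$$

Fix a smooth nondecreasing $\varphi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $\chi=\varphi^4$. Define $\Phi=\Phi(x)$ by $\sum_i(x_i-\Phi)_+^r=1$. The soft-maximum weights $s$ and the baseline $u$ are

$$s_i=(x_i-\Phi)_+^r,\qquad \psi_i=\chi\Big(2+\frac{x_i-\Phi}P\Big),\qquad u_i=\frac{\psi_i}{\sum_k\psi_k}.$$

Write $\bar x=\langle u,x\rangle$ and $\bar y=\langle u,y\rangle$.

*Rule I* selects arms using $x$ and mixes in the baseline to reach a target measured by $y$. Put $D=\Phi-3-\bar y$ and $f(D)=D\chi(D-1)$. Then

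$$w=\lambda s+\gamma u,\qquad \lambda=\frac{f(D)}{\langle s,y\rangle-\bar y},\qquad\gamma=1-\lambda,$$

with $\lambda=0$ when $D\le1$.

*Rule II* uses $x$ to limit each arm's weight and optimizes using $y$. Put $\lambda_i=\chi(x_i-\bar x-5)$ and $z_i=\lambda_i(y_i-\bar y)$. Then

$$w_i=q_i\lambda_i+\gamma u_i,\qquad q_i=K^{-1/M}\Big(\frac{z_i}{\|z\|_M}\Big)^{M-1},\qquad\gamma=1-\sum_iq_i\lambda_i,$$

with $q=0$ when $z=0$.

A dot denotes differentiation along an arbitrary direction $(\dot x,\dot y)$. For a probability vector $w$, write $\|a\|_w=(\sum_iw_ia_i^2)^{1/2}$.

**Proposition 2** (Sensitivity of the rules). *Both rules return probability vectors. There is an absolute integer $C_*$ such that the following hold on $\mathcal D$.*

*(i) $\langle w,x\rangle\ge\max_ix_i-10$.*

*(ii) Arms with $x_i\le\max_kx_k-2P-1$ receive no weight. Deleting them, while keeping the value of $K$ in the formulas, leaves the other weights unchanged.*

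*(iii) The map $w$ is $C^2$, and its first and second partial derivatives are bounded by $K^{C_*}$.*

*(iv) Rule I satisfies*

$$|\langle\dot w,y\rangle|\le C(\|\dot x\|_w+\|\dot y\|_w),\qquad\|\dot w\|_1\le C(r\|\dot x\|_w+\|\dot y\|_w).$$

*(v) Rule II satisfies*

$$|\langle\dot w,y\rangle|\le C\|\dot x\|_w,\qquad\|\dot w\|_1\le K^{C_*}(\|\dot x\|_w+\|\dot y\|_w).$$

The first inequality in (v) has no $\dot y$ term. To first order, noise in the fine estimate therefore affects regret only through its product with the fine bias.

**Choice of precisions.** Set $b=B/(12T)$ and $\Gamma=Tb/(\ell h(b))$. The coarse precision is $b$. The fine precisions are $\beta b$ for $\beta$ in the following set $\mathcal B$.

| Moment exponent | Rule | $\mathcal B$ |
|---|---|---|
| $\varepsilon<1/3$ | I | $\{r^{-1/(1+\kappa)}\}$ |
| $\varepsilon=1/3$ | II | $\{2^{-j}:1\le j\le K^{2C_*+1}\}$ |
| $\varepsilon>1/3$ | II | $\{K^{-C_*/(1-\kappa)}\}$ |

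An estimate $\hat\theta=(\hat x,(\hat y^\beta)_{\beta\in\mathcal B})$ lists each arm's sample averages of $Y^{[b]}/b$ and $Y^{[\beta b]}/b$. Let $\bar w(\hat\theta)$ be the average of $w(\hat x,\hat y^\beta)$ over $\mathcal B$. If some pair lies outside $\mathcal D$, use uniform weights on the listed arms.

**Algorithm 1** Coarse–Fine Allocation

1. **Screening.** Consider the radii $a_k=10Pb\,2^k<1$, $k\ge0$, from largest to smallest. Pull each surviving arm $\lceil C\ell(k+\log\Gamma)h(a_k)/a_k\rceil$ times and average $Y^{[a_k/2]}$. Drop arms more than $2a_k$ below the largest average.
2. **Pilot.** Pull each survivor $\lceil T\Gamma^{-3/5}\rceil$ times and form $\hat\theta^0$. Pull any survivor until round $\lceil T\Gamma^{-8/15}\rceil$.
3. **Core.** Let $u^+$ be the baseline at $\hat x^0$, computed with $3P$ in place of $P$. The core consists of survivors with $\hat x_i^0\ge\Phi(\hat x^0)-3P$.
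4. **Blocks.** Set $n_1=\lceil T\Gamma^{-1/3}\rceil$. For $j=1,2,\ldots$:
   - Play $u^+$ for $n_1$ rounds.
   - Play $\bar w(\hat\theta^{j-1})$, computed on the core, for $n_j=2^{j-1}n_1$ rounds.
   - Form $\hat\theta^j$ on the core from this block's samples only.

To *play $w$ for $n$ rounds*, pull arm $i$ exactly $\lfloor nw_i\rfloor$ times and give the leftover rounds to a fixed core arm. The last length is shortened in advance so that play ends at round $T$.

## 7 Consequences and Limits of Predictability

**Centering the tail bound.** Fix $K$ and $\delta$. For all sufficiently large $\rho$ with $\rho R_T^\star\le cT$, Theorems 1 and 2 give

$$\inf_{\Pi(\rho R_T^\star)}\sup_\nu\mathsf{Exc}_\delta(\mathsf{Reg}_T)\asymp_{\varepsilon,K,\delta}R_T^\star\rho^{-\kappa}.$$

The excess term in (1) has order $R_T^\star\rho^{-\varepsilon}$, and $\kappa<\varepsilon$ exactly when $\varepsilon>1/2$. In that case, no policy attains the excess term of (1) around its median. When $\varepsilon<1/2$, a polynomially smaller excess is attainable even around the median. The exponents coincide at $\varepsilon=1/2$, the value used in the main experiments of Anonymous (2027).

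**The square-root scale is out of reach.** We can write $V_B=v^{1/(2\varepsilon)}\sqrt T\,(T/B)^\kappa$. For fixed $K$, $v$ and $\varepsilon<1$, Theorem 1 and (2) therefore show that sublinear worst-case expected regret forces $\sup_\nu\mathrm{sd}(\mathsf{Reg}_T)/\sqrt T\to\infty$.

## 8 Conclusion and Limitations

For moment orders strictly between one and two, and budgets in the range of Corollary 1, we have identified the optimal spread of pseudo-regret. It decreases polynomially with the budget. Its order depends on the number of arms exactly when the moment order is below $4/3$.

The policy uses the horizon, moment parameters and confidence level. Its budget margin $\rho_0$ is large and unoptimized, and for growing $K$ we do not determine the frontier below that margin. Theorem 3 concerns two-sided concentration. For the one-sided excess quantile with $\varepsilon<1/3$, our bounds differ by $\Lambda_K$.

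## A The Hard Family and the Median Lower Bound

In Appendices A and C, put $b=B/T$, $\hat w_i=N_i(T)/T$ and $m=B/(V_B\sqrt\ell)$. The budget condition gives $m^2=K\rho^{1/\alpha}/\ell\ge K$.

### A.1 Spikes at many heights

Fix $g\in(1,1/\varepsilon)$, with $g>3$ if $\varepsilon<1/3$. Let $0<\tau\le200b$. We use *channels* indexed by $*$ and by $j\ge0$, with amplitudes and heights

$$\tau_*=4b,\quad h_*=c_1h(4b),\qquad\tau_j=2^{-j}\tau,\quad h_j=c_12^{gj}h(\tau).$$

Choose $c_1>0$ so that $4c_1^\varepsilon\big(1+\sum_{j\ge0}2^{-j(1-g\varepsilon)}\big)\le1/4$.

Choose an absolute $c_0\in(0,1]$ such that the binary divergence satisfies $\mathrm{kl}(0.02,\delta)\ge c_0\ell$ for all $\delta\le0.01$. This is possible because $\mathrm{kl}(0.02,\delta)/\ell$ is positive and continuous there, with limit $0.02$ at zero. For each channel, define $m_j=\sqrt{2T\tau_j/(c_0\ell h_j)}$. For a constant $C_1\ge1$,

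$$m_0=C_1(\tau/b)^{1+\kappa}m,\qquad m_j=2^{-j(1+g)/2}m_0,\qquad m_*=C_14^{1+\kappa}m.\tag{A.1}$$

Our choices of $\tau$ will ensure $m_0\ge1$. Let $J$ be the first index with $m_J\le1$, and keep only the channels $*,0,\ldots,J$. Then $\lceil m_j\rceil\le Cm_j$ for $j\le J$.

An arm has one coordinate $t_j\in[-\tau_j,\tau_j]$ in each channel. Its law is

$$\mathbb P\big(Y=\tfrac12\pm h_j\big)=\frac{2\tau_j\pm t_j}{2h_j},$$

with the remaining mass at $1/2$. Masses are added if heights coincide. The mean is $1/2$ plus the sum of the coordinates.

Two instances are *adjacent* if they differ in at most two channels, and in channel $j$ by at most $\tau_j/m_j$ on every arm.

**Lemma 1** (Change of measure). *If $B\le cT$, these instances satisfy Assumption 1. Under any policy, an event of probability at most $\delta$ on one instance has probability at most $0.02$ on every adjacent instance.*

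*Proof.* For small $b$, the spike masses sum to less than one and all means lie in $[0,1]$. Also

$$\mathbb E|Y-\tfrac12|^{1+\varepsilon}=\sum_j2\tau_jh_j^\varepsilon\le v/4.$$

Centering increases this by at most a factor $2^{1+\varepsilon}$.

The mass at $1/2$ does not depend on the coordinates, and each spike in channel $j$ has mass at least $\tau_j/(2h_j)$. Bounding KL by $\chi^2$, the divergence between two arm laws is at most $\sum_j(t_j-t_j')^2/(\tau_jh_j)$. Merging coincident atoms can only reduce it.

The divergence between trajectory laws is the sum of the arm divergences weighted by expected pull counts (Lattimore & Szepesvári, 2020, Lemma 15.1). For adjacent instances it is therefore at most $c_0\ell$. Data processing and the choice of $c_0$ finish the proof. □

### A.2 The excess quantile

*Proof of Theorem 1.* Take $\tau=16b$, and let $W=\sup_\nu\mathsf{Exc}_\delta(\mathsf{Reg}_T)$. Start with all coordinates zero. The events $\{\hat w_1>1/2\}$ and $\{\hat w_2>1/2\}$ are disjoint. After relabeling, $Z=1-\hat w_1$ therefore satisfies $\mathbb P(Z\ge1/2)\ge1/2$.

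On arm 1, raise $t_j$ from $0$ to $\tau_j$ in $\lceil m_j\rceil$ equal steps, for $j=J,J-1,\ldots,0$ in turn. Consecutive instances are adjacent. After each step in channel $j$, arm 1 leads all other arms by a common gap $\Delta\ge\tau_j/2$, and $\mathsf{Reg}_T=T\Delta Z$.

Suppose $\mathbb P(Z\ge z)\ge1/2$ before a step. By Lemma 1, $Q_{1-\delta}(Z)\ge z$ after it. The new median is then at least $z-W/(T\Delta)$, so the same property holds with this value in place of $z$.

At the final instance $\Delta\ge16b$. The budget gives $\mathbb EZ\le1/16$, so the property can hold only for $z\le1/8$. Consequently

$$\frac38\le\frac WT\sum_{j=0}^J\frac{2\lceil m_j\rceil}{\tau_j}\le\frac{CWm_0}{T\tau}\sum_{j\ge0}2^{-j(g-1)/2}\le\frac{CWm}B.$$

Hence $W\ge cB/m=cV_B\sqrt\ell$. □

## B Proofs of the Concentration Bounds

### B.1 Clipped rewards

*Proof of Proposition 1.* Write $h=h(a)\ge1$. Since $\mu\in[0,1]$, we have $|Y^{[a]}-\mu|\le\min\{|Y-\mu|,2h\}$. The variance is thus at most $v(2h)^{1-\varepsilon}\le ah$. Clipping changes $Y$ only when $|Y-\mu|>h$, and then by at most $|Y-\mu|$. The resulting bias is at most $vh^{-\varepsilon}=a/2$. □

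### B.2 The allocation rules

*Proof of Proposition 2.*

**The soft maximum.** Put $t_i=(x_i-\Phi)_+$. Then $t_i\le1$ and $\max x-1\le\Phi<\max x$. Since $\sum_it_i^{r-1}\ge1$, implicit differentiation shows that $\Phi$, $s$ and $u$ are $C^2$ with derivatives at most $K^C$. Explicitly,

$$\dot\Phi=\frac{\sum_it_i^{r-1}\dot x_i}{\sum_it_i^{r-1}},\qquad\dot s_i=rt_i^{r-1}(\dot x_i-\dot\Phi).$$

Hölder's inequality gives $\sum_it_i^{r-2}\le K^{2/r}\le e^2$. By Cauchy–Schwarz,

$$|\dot\Phi|\le e\|\dot x\|_s,\qquad\|\dot s\|_1\le2er\|\dot x\|_s.\tag{B.1}$$

**The baseline.** Let $U=\max x-\bar x\le2P+1$. We have $1\le\sum_i\psi_i\le K$ and $s\le Ku$ coordinatewise. If $\dot\psi_i\ne0$, then $x_i<\max x-P$, so $\psi_i\le KU/P$. Using $|\chi'|\le C\chi^{3/4}$,

$$|\dot\psi_i|\le\frac CP\psi_i^{3/4}(|\dot x_i|+|\dot\Phi|)\le\frac CP\Big(\frac{KU}P\Big)^{1/4}\sqrt K\,\|\dot x\|_u.$$

Summing over $i$ and using $P=K^7$ gives $\|\dot u\|_1\le CP^{-1}U^{1/4}\|\dot x\|_u$.

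Derivatives of $u$ sum to zero, and the entries of each of $x$ and $y$ vary by at most $3P$ on its support. Hence $\bar x$ and $\bar y$ have first and second derivatives at most $K^C$, and

$$\|\dot u\|_1+|\langle\dot u,x\rangle|+|\langle\dot u,y\rangle|\le CU^{1/4}\|\dot x\|_u.\tag{B.2}$$

Whenever $w\ge\gamma u$ and (i) holds, we have $\gamma U\le10$ and $\sqrt\gamma\|\cdot\|_u\le\|\cdot\|_w$. In that case

$$\gamma\big(\|\dot u\|_1+|\langle\dot u,y\rangle|\big)\le C\|\dot x\|_w.\tag{B.3}$$

An arm as in (ii) has $s_i=\psi_i=0$ and $x_i<\bar x$. It contributes to neither rule, which proves (ii).

**Rule I.** Put $H=\langle s,y\rangle-\bar y$. On the support of $s$, $y_i\in[\Phi-2,\Phi+3]$, so $1\le H-D\le6$. Thus $0\le\lambda\le1$, and $H\ge2$ whenever $D\ge1$. This proves (iii). Also

$$\langle w,y\rangle=\bar y+f(D)\ge\Phi-5,$$

which proves (i).

For $D\ge2$, we have $f'=1$ and $\lambda\ge1/4$. For $D<2$, we have $\gamma\ge1/3$ and $\lambda\ge\chi(D-1)/8$. In both cases $|f'|\le C\sqrt\lambda$ and $|1-f'|\le C\gamma$. Differentiating the identity above gives

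$$\langle\dot w,y\rangle=f'\dot\Phi+(1-f')\big(\langle\dot u,y\rangle+\langle u,\dot y\rangle\big)-\langle w,\dot y\rangle.$$

Now (B.1) and (B.3) give the first inequality in (iv).

Next, $\dot w=\lambda\dot s+\gamma\dot u+\dot\lambda(s-u)$. Pairing with $y$ yields

$$H\dot\lambda=\langle\dot w,y\rangle-\lambda\langle\dot s,y\rangle-\gamma\langle\dot u,y\rangle.$$

Here $|\langle\dot s,y\rangle|\le5\|\dot s\|_1$, and $H\ge2$ whenever $\dot\lambda\ne0$. So $|\dot\lambda|\le C(r\|\dot x\|_w+\|\dot y\|_w)$, and the second inequality in (iv) follows.

**Rule II: feasibility and smoothness.** Put $d_i=y_i-\bar y$. If $\lambda_i>0$, then $1\le d_i\le3P$, so $z\ge0$. At least one $z_i$ vanishes, and Hölder's inequality gives

$$\sum_iq_i\le(1-1/K)^{1/M}\le1-\frac1{KM}.$$

Thus $w$ is a probability vector, with $\gamma\ge1/(KM)$ and $\gamma\ge\sum_iq_i(1-\lambda_i)$. Moreover,

$$\langle w,y\rangle=\bar y+K^{-1/M}\|z\|_M.\tag{B.4}$$

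If $U<6$, this is at least $\max x-8$. Otherwise an arm maximizing $x_i$ has $\lambda_i=1$, and (B.4) is at least $y_i-3P(\log K)/M\ge\max x-3$. This proves (i).

Let $\sigma=\max_i\lambda_i^{1/4}$ and $0\le j\le2$. Derivatives of order $j$ of $\lambda_i$ and $z_i$ are at most $K^C\sigma^{4-j}$. For $\sigma>0$, derivatives of order $j$ of $q_i$ with respect to $z$ are at most $CM^j\|z\|_M^{-j}$, and $\|z\|_M\ge\sigma^4$. By the chain rule, derivatives of order $j$ of $q_i\lambda_i$ are at most $K^C\sigma^{4-j}$. Since $\sigma$ is Lipschitz, $q_i\lambda_i$ is also $C^2$ across $\{\sigma=0\}$. This proves (iii).

**Rule II: sensitivity.** Write $\chi_i'=\chi'(x_i-\bar x-5)$. Differentiating (B.4), the $\dot y$ terms cancel:

$$\langle\dot w,y\rangle=\gamma\langle\dot u,y\rangle+\sum_iq_id_i\chi_i'(\dot x_i-\dot{\bar x}).$$

The first term is bounded by (B.3). Let $I=\{i:\chi_i'\ne0\}$ and $q(I)=\sum_{i\in I}q_i$. On $I$ we have $d_i\le10$.

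Both $\chi$ and $1-\chi$ are nonnegative with bounded second derivative. Hence $|\chi_i'|\le C\min\{\sqrt{\lambda_i},\sqrt{1-\lambda_i}\}$. Cauchy–Schwarz gives

$$\sum_iq_i|\chi_i'\dot x_i|\le C\|\dot x\|_w,\qquad\sum_iq_i|\chi_i'|\le C\sqrt{\gamma\,q(I)}.$$

If $U\ge24$, then $\|z\|_M\ge20$ and $q(I)\le K2^{1-M}$. So $q(I)U\le C$ in every case. By (B.2), $|\dot{\bar x}|\le C(1+U^{1/4})\|\dot x\|_u$. Therefore $\sqrt{\gamma q(I)}\,|\dot{\bar x}|\le C\|\dot x\|_w$, proving the first inequality in (v).

For the second, we claim that $u_i\ge K^{-2}$ whenever $x_i>\bar x$. If $\bar x\ge\Phi-P$, such an arm has $\psi_i=1$. Otherwise, the top arm has baseline weight at least $1/K$ and exceeds $\bar x$ by at least $P$. No supported arm is more than $P$ below $\bar x$, so the arms below $\bar x$ have total baseline weight at least $1/K$. The claim follows because $u_i$ is ordered as $x_i$ is.

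The rule depends only on $u$, $\bar x$, $\bar y$ and the coordinates of arms above $\bar x$. The chain-rule bounds, (B.2) and the claim give $\|\dot w\|_1\le K^C(\|\dot x\|_u+\|\dot y\|_u)$. Finally, $u\le KMw$. □

### B.3 Concentration of the policy

We use Bernstein's inequality in two standard forms (Boucheron et al., 2013, Chapter 2). Suppose $X$ is a sum of independent centered variables, each bounded in absolute value by $H$, with total variance at most $\sigma^2$. Then, for $t\ge1$,

$$\mathbb P\big(|X|>C(\sigma\sqrt t+Ht)\big)\le2e^{-t},\qquad\|X\|_\ell\le C(\sigma\sqrt\ell+H\ell).\tag{B.5}$$

*Proof of Theorem 2.* Here $b=B/(12T)$. Put $h=h(b)$ and $\beta_*=\min\mathcal B$, and note that $|\mathcal B|\le1/\beta_*$. We have

$$\Gamma\asymp K\rho^{1/\alpha}/\ell,\qquad\Gamma\le T,\qquad Tb\,\Gamma^{-1/2}=\sqrt{Tbh\ell}\asymp V_B\sqrt\ell.$$

Let $\widetilde O$ hide factors $(K\beta_*^{-1}\log\Gamma)^C$. Taking the constant in $\rho_0$ large makes $\Gamma$ exceed any prescribed power of $K/\beta_*$. We choose it so that every hidden factor below is at most $\Gamma^{1/100}$.

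**Screening.** Call level $k$ accurate if all its averages are within $a_k/2$ of the true means. By Proposition 1 and (B.5), it is inaccurate with probability at most $(4^k\Gamma)^{-\ell}$, provided the constant in Step 1 is large.

While all levels are accurate, level $k$ keeps arms of gap at most $a_k$ and removes arms of gap above $3a_k$. It begins with all gaps at most $6a_k$. Since $h(a_k)\le2^{-k}h$, screening always takes $\widetilde O(T/\Gamma)$ rounds, and the levels before the first inaccurate one cost $\widetilde O(Tb/\Gamma)$ regret. In particular, screening and the pilot fit in the reserved rounds.

If level $k$ is the first inaccurate one, the regret from then on is at most $6a_kT$. All these events together contribute at most

$$\widetilde O(Tb/\Gamma)+\sum_k\frac{6a_kT}{4^k\Gamma}=\widetilde O(Tb/\Gamma)$$

to the $L^\ell$ norm of regret. After accurate screening, all arms of gap at most $10Pb$ survive, and every survivor has gap at most $30Pb$. This also holds if there are no screening levels.

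**Accuracy of later estimates.** Let $\theta=(x,(y^\beta))$ list the true clipped means divided by $b$. In a completed block $j$, core arm $i$ receives

$$N_{ji}\ge\frac{n_1}{2K}+n_j\bar w_i(\hat\theta^{j-1})\tag{B.6}$$

pulls, and this number is fixed when the block starts.

Apply (B.5) with $t=3\ell\log\Gamma$. A clipped average of $n\ge T/\Gamma$ samples has error $\widetilde O(\sqrt{T/(\Gamma n)})$ in units of $b$. There are $O(\log\Gamma)$ blocks. Outside an event of probability $\Gamma^{-\ell}$, all estimated coordinates therefore satisfy

$$\|\hat\theta^0-\theta\|_\infty=\widetilde O(\Gamma^{-1/5}),\qquad\|\hat\theta^j-\theta\|_\infty=\widetilde O(\Gamma^{-1/3})\quad(j\ge1).\tag{B.7}$$

These errors are at most $\beta_*/(2|\mathcal B|)$. In particular, all pairs passed to the rules lie in $\mathcal D$.

Let $\mathcal G$ be the event that screening is accurate and (B.7) holds. The bounds so far give

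$$\mathbb P(\mathcal G^c)^{1/\ell}\le C/\Gamma,\qquad\|\mathsf{Reg}_T\mathbf 1_{\mathcal G^c}\|_\ell=\widetilde O(Tb/\Gamma).\tag{B.8}$$

For the analysis, fill in omitted coordinates with their true values. After accurate screening and an accurate pilot, eliminated arms have $x_i\le\max x-10P+1$, and arms outside the core have $x_i\le\max x-3P+1$. By Proposition 2(ii) and its counterpart with $3P$, filling in changes neither $\bar w$ nor $u^+$ at accurate estimates.

**Linearization.** Let $z_\nu$ be the regret of the blocks if each allocation were evaluated at $\theta$ and fractional pulls were allowed. This number is deterministic. The parts using $u^+$ have total length $\widetilde O(T\Gamma^{-1/3})$. Propositions 1 and 2(i) give

$$0\le z_\nu\le11Tb+\widetilde O(Tb\,\Gamma^{-1/3}).\tag{B.9}$$

Put $F(\theta')=\langle\bar w(\theta'),\mu/b\rangle$. Derivatives of the weights sum to zero. In the region (B.7), they vanish on arms of gap above $3Pb$. So the first and second derivatives of $F$ are $\widetilde O(1)$ there. The same argument applies to the mean reward of $u^+$.

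On $\mathcal G$, each of the following contributes $\widetilde O(Tb\,\Gamma^{-8/15})$ to $\mathsf{Reg}_T-z_\nu$:

- the reserved initial rounds;
- rounding, which costs $\widetilde O(b)$;
- the parts using $u^+$ or $\bar w(\hat\theta^0)$, which have total length $\widetilde O(T\Gamma^{-1/3})$ and estimation error $\widetilde O(\Gamma^{-1/5})$.

For the other parts, Taylor's theorem and (B.7) give, for $j\ge1$,

$$F(\hat\theta^j)-F(\theta)=\big\langle\nabla F(\hat\theta^{j-1}),\hat\theta^j-\theta\big\rangle+\widetilde O(\Gamma^{-8/15}).$$

Define $Z_j=n_{j+1}b\,\langle\nabla F(\hat\theta^{j-1}),\hat\theta^j-\theta\rangle$ if screening and all estimates before block $j$ were accurate, and $Z_j=0$ otherwise. Here $n_{j+1}\le2n_j$ is the actual, possibly shortened, length. On $\mathcal G$,

$$\mathsf{Reg}_T-z_\nu=-\sum_jZ_j+\widetilde O(Tb\,\Gamma^{-8/15}).\tag{B.10}$$

**Variance of the linear terms.** Condition on an accurate history before block $j$, and evaluate all quantities at $\hat\theta^{j-1}$. Put $w^\beta=w(\hat x,\hat y^\beta)$ and $\eta_\beta=\|\hat y^\beta-\mu/b\|_\infty\le\beta$. Since

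$$|\langle\dot w^\beta,\mu/b\rangle|\le|\langle\dot w^\beta,\hat y^\beta\rangle|+\eta_\beta\|\dot w^\beta\|_1,$$

Proposition 2 bounds the left side by $S_\beta\|\dot x\|_{w^\beta}+S_\beta'\|\dot y\|_{w^\beta}$, where

$$(S_\beta,S_\beta')=\begin{cases}\big(C(1+r\eta_\beta),\ C\big)&\text{for Rule I},\\ \big(C+K^{C_*}\eta_\beta,\ K^{C_*}\eta_\beta\big)&\text{for Rule II}.\end{cases}$$

Let $g^\beta$ and $\tilde g^\beta$ be the gradients of $\langle w^\beta,\mu/b\rangle$ in $x$ and $y$. By duality, $\sum_i(g_i^\beta)^2/w_i^\beta\le S_\beta^2$, and likewise for $\tilde g^\beta$ and $S_\beta'$. We use $0/0=0$.

By Proposition 1, the linear combination of clipped rewards contributed by one sample of arm $i$ has standard deviation at most $\sqrt{bh}\,\xi_i$, where

$$\xi_i=\frac1{|\mathcal B|}\sum_\beta\big(|g_i^\beta|+\beta^{-\kappa}|\tilde g_i^\beta|\big).$$

Joint convexity of $(\xi,w)\mapsto\xi^2/w$ gives

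$$\sum_i\frac{\xi_i^2}{\bar w_i}\le\frac1{|\mathcal B|}\sum_\beta\big(S_\beta+\beta^{-\kappa}S_\beta'\big)^2.\tag{B.11}$$

The right side is at most $C\Lambda_K^2$ in each of the three cases.

*Case $\varepsilon<1/3$.* The chosen $\beta$ gives $r\beta=\beta^{-\kappa}=r^{\kappa/(1+\kappa)}$, and $\kappa/(1+\kappa)=(1-\varepsilon)/(1+\varepsilon)$.

*Case $\varepsilon>1/3$.* The chosen $\beta$ gives $K^{C_*}\beta^{1-\kappa}=1$.

*Case $\varepsilon=1/3$.* Now $\kappa=1$, and the numbers $h(\beta b)^\varepsilon=2v/(\beta b)$ double as $\beta$ halves. For each arm, Proposition 1 yields

$$\sum_\beta\frac{|\mathbb EY^{[\beta b]}-\mu_i|}{\beta b}\le\frac1{2v}\,\mathbb E\Big[|Y-\mu_i|\sum_{\beta:\,h(\beta b)<|Y-\mu_i|}h(\beta b)^\varepsilon\Big]\le1.$$

Adding the estimation errors gives $\sum_\beta\eta_\beta/\beta\le K+1$. Each term is at most one. So (B.11) is at most $C+CK^{2C_*}(K+1)/|\mathcal B|\le C$.

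By (B.6), $Z_j$ is thus conditionally a sum of independent centered variables with total variance at most $Cn_jbh\Lambda_K^2$. Each summand is bounded by $\widetilde O(hT/n_1)=\widetilde O(h\Gamma^{1/3})$. From (B.5) and $h\ell=Tb/\Gamma$,

$$\|Z_j\|_\ell\le C\Lambda_K\sqrt{n_jbh\ell}+\widetilde O(Tb\,\Gamma^{-2/3}).$$

**Summation.** The completed lengths double, so $\sum_j\sqrt{n_j}\le C\sqrt T$. Combining this with (B.8)–(B.10),

$$\|\mathsf{Reg}_T-z_\nu\|_\ell\le C\Lambda_KTb\,\Gamma^{-1/2}+\widetilde O(Tb\,\Gamma^{-8/15})\le C\Lambda_KV_B\sqrt\ell.$$

This norm is $\widetilde O(Tb\,\Gamma^{-1/2})$. Together with (B.9), it gives $\mathbb E\mathsf{Reg}_T\le12Tb=B$. □

## C Proof of the Converse Below Moment 4/3

We return to the family and notation of Appendix A, with $g>3$. For $K=2$, Theorem 3 follows from Theorem 1 and (2). Assume $K\ge3$, and put

$$L=\lfloor\log_2(K+1)\rfloor-1,\qquad\tau=200\,b\,L^{-1/(1+\kappa)}.$$

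Then $L\asymp\log K$ and $1\le L\le\sqrt K\le m$. By (A.1), $m_0\ge1$ and $m_0\asymp m/L$.

Write $x$ for the vector of coordinates in channel $*$. Let $\mathbb P_x$ and $\mathbb E_x$ refer to the instance with all other coordinates zero. For a set $\mathcal S$ of arms, put $\hat w(\mathcal S)=\sum_{i\in\mathcal S}\hat w_i$.

### C.1 An unstable set of arms

**Lemma 2** (Separation). *For every policy in $\Pi(B)$, there are $x,x'\in[0,4b]^K$ and a set $\mathcal S$ such that*

$$\|x-x'\|_\infty\le4b/L,\qquad\mathbb E_x\hat w(\mathcal S)-\mathbb E_{x'}\hat w(\mathcal S)\ge1/8.$$

*Proof.* Assign the arms uniformly at random to levels $0,\ldots,L$. Level $k<L$ has $2^k$ arms. Level $L$ has the rest, at least $2^L$ arms. Give level $k$ the coordinate $4b(1-k/L)$.

Let $p_k$ be the expected share of pulls on level $k$, averaged over assignments. The last level has gap $4b$, so $p_L\le1/4$.

Fix a parity. For each $k<L$ of that parity, exchange all of level $k$ with a uniformly random subset of level $k+1$ of the same size. Call the new vector $x'$, and let $\mathcal S$ be the set of demoted arms.

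The exchange is an involution on pairs consisting of an assignment and the chosen subsets. So the new assignment is uniform, and given that assignment, the demoted arms form uniform subsets of their new levels. Each such subset is at most half of its level. Hence the average of $\mathbb E_x\hat w(\mathcal S)-\mathbb E_{x'}\hat w(\mathcal S)$ is at least the sum of $p_k-p_{k+1}/2$ over $k<L$ of the chosen parity.

The sums for the two parities add to at least $1-p_L-1/2\ge1/4$. Some parity and some realization therefore give the claim. □

### C.2 Reading a share from a slope

Fix $W>\sup_\nu\mathsf{Rad}_\delta(\mathsf{Reg}_T)$, and put $\omega=W/T$. Since $\mathsf{Reg}_T=T\mu^\star-T\langle\hat w,\mu\rangle$, each instance $\nu$ has a number $G(\nu)$ such that

$$\mathcal E_\nu=\{|\langle\hat w,\mu(\nu)\rangle-G(\nu)|\le\omega\}$$

has probability at least $1-\delta$ under $\nu$. By Lemma 1, this event has probability at least $0.98$ under any adjacent instance. For adjacent $\nu$ and $\nu'$, the two events therefore intersect, and

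$$|G(\nu)-G(\nu')|\le2\omega+\|\mu(\nu)-\mu(\nu')\|_\infty.\tag{C.1}$$

Fix $\mathcal S$ from Lemma 2. For $t=(t_0,\ldots,t_J)$, give every arm in $\mathcal S$ these coordinates in channels $0,\ldots,J$, and give the other arms zero. Write $G_x(t)$ for the value of $G$ when channel $*$ is $x$. Let $e_j$ be the $j$th coordinate vector, and define

$$D_j(x)=\frac{G_x(\tau_je_j)-G_x(0)}{\tau_j}.$$

**Lemma 3** (The slope determines the share). *For every $x\in[0,4b]^K$,*

$$\mathbb P_x\big(|\hat w(\mathcal S)-D_0(x)|\le C\omega m_0/\tau\big)\ge0.97.$$

*Proof.* We omit $x$ from the notation. Let $A_j$ be the supremum of

$$|G(t+\tau_je_j)-2G(t)+G(t-\tau_je_j)|$$

over admissible $t$ with $t_j=\cdots=t_J=0$.

Since $m_J\le1$, both $t\pm\tau_Je_J$ are adjacent to $t$. Their three events $\mathcal E$ thus have a common trajectory. On that trajectory, $\langle\hat w,\mu\rangle$ is affine in $t$. Hence $A_J\le4\omega$.

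Now take $j<J$, a point $t$ as in the definition of $A_j$, and $s\in\{0,\pm\tau_{j+1}\}$. The means are constant along the segment from $t+(s\pm\tau_{j+1})e_j$ to $t+se_j\pm\tau_{j+1}e_{j+1}$. Because $m_{j+1}\le m_j$, it can be traversed in $\lceil m_j\rceil$ adjacent steps. By (C.1),

$$\big|G(t+(s\pm\tau_{j+1})e_j)-G(t+se_j\pm\tau_{j+1}e_{j+1})\big|\le2\omega\lceil m_j\rceil.\tag{C.2}$$

Put $\phi(s)=G(t+se_j)$. Applying (C.2) with both signs gives

$$|\phi(s+\tau_{j+1})-2\phi(s)+\phi(s-\tau_{j+1})|\le A_{j+1}+4\omega\lceil m_j\rceil.\tag{C.3}$$

The second difference of $\phi$ at zero with step $\tau_j$ is the sum of the differences in (C.3) at $s=-\tau_{j+1},0,\tau_{j+1}$, with weights $1,2,1$. So $A_j\le4A_{j+1}+16\omega\lceil m_j\rceil$. Iterating and using (A.1),

$$A_j\le C\omega\sum_{i=j}^J4^{i-j}m_i\le C\omega m_j\sum_{k\ge0}2^{-k(g-3)/2}\le C\omega m_j.$$

This is the only step that needs $g>3$, and hence $\varepsilon<1/3$.

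At $t=0$, use (C.3) with $s=\tau_{j+1}$ and (C.2) with $s=0$. They give $|D_j-D_{j+1}|\le C\omega m_j/\tau_j$. Summing, $|D_0-D_J|\le C\omega m_0/\tau$.

Finally, the events $\mathcal E$ for $t=0$ and $t=\tau_Je_J$ both hold with $\mathbb P_x$-probability at least $0.97$. On their intersection,

$$|\hat w(\mathcal S)-D_J|\le2\omega/\tau_J\le C\omega m_J/\tau_J\le C\omega m_0/\tau.\qquad\square$$

### C.3 The logarithmic factor

*Proof of Theorem 3.* Take $x$ and $x'$ from Lemma 2. For fixed $t$, the segment from $x$ to $x'$ takes $\lceil m_*/L\rceil\le Cm/L$ adjacent steps. By (C.1),

$$|G_x(t)-G_{x'}(t)|\le\frac{4b}L+\frac{C\omega m}L.$$

Apply this at $t=0$ and at $t=\tau e_0$. Since $\tau\ge200b/L$,

$$|D_0(x)-D_0(x')|\le0.04+\frac{C\omega m}{L\tau}.$$

Run the policy independently on the two instances. Both conclusions of Lemma 3 hold with probability at least $0.94$, and the two shares always differ by at most one. Lemma 2 and $m_0\asymp m/L$ now give

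$$\frac18\le0.06+0.04+\frac{C\omega m}{L\tau}.$$

Therefore

$$W=T\omega\ge\frac{cTL\tau}m\ge c\,L^{\kappa/(1+\kappa)}\,\frac Bm\ge c\,(\log K)^{\frac{1-\varepsilon}{1+\varepsilon}}\,V_B\sqrt\ell.$$

Letting $W$ decrease to $\sup_\nu\mathsf{Rad}_\delta(\mathsf{Reg}_T)$ completes the proof. □
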